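\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cP}{c_{\mathtt{P}}}
\newcommand{\cV}{c_{\mathtt{V}}}
\newcommand{\cI}{c_{\mathtt{I}}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\Fr}{\mathsf{F}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\Rs}{\mathcal{R}_*}
\allowdisplaybreaks

\title{Optimal protection against epidemics with compromised immunity: single lockdowns and a sharp threshold for singular arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite-horizon problem, posed by Maitra, Hota, Gupta and Hero, of controlling a Susceptible-Infected-Recovered-Infected (SIRI) epidemic by protection and vaccination at costs linear in the inputs. When the reinfection rate $\hb$ exceeds the first-infection rate $\beta$, we determine the structure of every optimal control. Vaccination is never used. If infection costs at least as much per person and unit time as protection, then protection consists of at most one lockdown. Otherwise it consists of at most six arcs in a fixed order, of which at most two are singular and follow an explicit state feedback. We then find exactly when singular arcs can occur. Optimal controls are bang-bang for all costs, input bounds, horizons and initial states if and only if the reproduction number of reinfection is at most an explicit function of $\beta/\hb$. This threshold is finite, so the bang-bang principle fails for suitable data at every ratio $\hb/\beta>1$. Finally, we show by examples that the single-lockdown theorem does not extend to partial immunity: two lockdowns can be necessary whenever $1<\beta/\hb<3/2$, and a slow vaccination campaign can make protection singular when $\hb$ is small.
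\end{abstract}

\section{Introduction}

An authority facing an epidemic must decide how strongly to restrict contacts, and when. If the cost of a restriction is proportional to its strength, then a common answer is that restrictions should be imposed once, at full strength, and then lifted. This answer comes from models in which recovery gives permanent immunity. Many infections, including COVID-19, can be contracted repeatedly, and it is natural to ask whether the answer survives reinfection.

The analysis of epidemic control with linear costs goes back to works such as \cite{MW,Behncke}. For the Susceptible-Infected-Recovered (SIR) model, a single period of maximal distancing was shown to be optimal under several objectives in \cite{KS,BDPV,BL}. Vaccination combined with isolation was treated in \cite{HD}, and a recent single-switch criterion for time-optimal vaccination is given in \cite{PJK}. Singular arcs have been studied for vaccination in a model with demography \cite{LS} and for transmission control in general compartmental models \cite{Freddi}. They also arise along a hospital capacity constraint \cite{FG}. Repeated lockdowns have been found numerically in a model with nonlinear costs and lockdown fatigue \cite{Caulkins}.

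The SIRI model \cite{PDL} allows recovered individuals to be reinfected at a rate $\hb$ different from the first-infection rate $\beta$. Maitra, Hota, Gupta and Hero \cite{MHGH} formulated its optimal control by protection and vaccination. Under compromised immunity ($\hb>\beta$), they proved that the two inputs are never singular simultaneously and, under further inequalities on the parameters, that vaccination is not singular. Their abstract describes this as optimality of bang-bang control for the model, but their theorems leave open whether protection alone can be singular. They list the full description of the optimal policy, and the existence of singular arcs under partial immunity ($\hb<\beta$), as open problems.

The main contributions of this paper concern the protection input. Let $\gamma$ be the recovery rate, and let $\cI$ and $\cP$ be the unit costs of infection and protection.
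\begin{enumerate}[(i)]
\item If $\hb\ge\beta$ and $\cI\ge\cP$, then every optimal control is bang-bang with at most one lockdown (Theorem \ref{thm:single}).
\item If $\hb>\beta$ and $\cI<\cP$, then every optimal control has at most six arcs in a fixed order, and its singular arcs obey an explicit feedback law (Theorem \ref{thm:six}).
\item For $\hb>\beta$, a singular arc is optimal for some choice of the remaining data if and only if $\hb/\gamma>\Rs(\beta/\hb)$ (Theorem \ref{thm:threshold}). The function $\Rs$ is given in \eqref{eq:Rstar} and satisfies
\[
\Big(\frac{\hb}{\hb-\beta}\Big)^2\le\Rs(\beta/\hb)\le\Big(\frac{\hb+\beta}{\hb-\beta}\Big)^2 .
\]
\item For $\hb<\beta$ and $\cI>\cP$, each of the two conclusions in (i) fails for suitable data (Proposition \ref{prop:two} and Theorem \ref{thm:vacc}).
\end{enumerate}
In all our examples, the stated behavior is proved for every globally optimal control. We do not obtain a full classification under partial immunity.

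Section \ref{sec:model} recalls the model, and Section \ref{sec:ocp} reduces the optimality conditions to two scalar equations. Sections \ref{sec:comp} and \ref{sec:partial} treat compromised and partial immunity, respectively. Section \ref{sec:num} gives a numerical example that can be checked by hand, and Section \ref{sec:concl} concludes.

\section{Controlled SIRI epidemiological model}\label{sec:model}

Let $s,i,r$ be the susceptible, infected and recovered fractions of the population. The dynamics of \cite{MHGH} are
\begin{equation}\label{eq:siri}
\dot s=-\beta siu-sv,\qquad
\dot i=(\beta s+\hb r)iu-\gamma i,\qquad
\dot r=-\hb riu+sv+\gamma i,
\end{equation}
where $\beta,\hb,\gamma>0$. The inputs are measurable functions with $u(t)\in[a,1]$ and $v(t)\in[0,\bar v]$, where $0<a<1$ and $\bar v\ge0$. Here $1-u$ is the level of protection and $v$ is the vaccination rate. In the notation of \cite{MHGH}, $(u,v,a,\bar v)=(u_{\mathtt P},u_{\mathtt V},u_{\mathtt{Pmin}},u_{\mathtt{Vmax}})$.

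We assume that $s_0,i_0>0$, $r_0\ge0$ and $s_0+i_0+r_0=1$. These properties persist in time. We will use the abbreviations
\[
\delta=\beta-\hb,\qquad A=\beta s+\hb r,\qquad B=A+\hb i=\hb+\delta s .
\]
Thus $\dot i=i(uA-\gamma)$, and the unprotected epidemic grows exactly when $A>\gamma$.

\section{Optimal control problem}\label{sec:ocp}

Given $T,\cP,\cV,\cI>0$, the problem is to minimize
\begin{equation}\label{eq:cost}
\int_0^T\big[\cP(1-u)(s+r)+\cV vs+\cI i\big]\,dt
\end{equation}
subject to \eqref{eq:siri}. A minimizer exists by \cite[Theorem 3.2]{MHGH}. Controls are identified when they agree almost everywhere. We put $c=\cI-\cP$ and $\sigma=c/\gamma$.

\subsection{Optimality conditions}

We apply Pontryagin's principle (see, e.g., \cite{SL}) in the coordinates $(\log i,\log s)$, with co-states $(m,n)$. The terminal state is free, so the problem is normal. With $K=\hb m+\beta n-\cP$, the Hamiltonian is
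\begin{equation}\label{eq:ham}
\mathcal H=\cP+ci-\gamma m+u\phi+v(\cV s-n),
\end{equation}
where the switching function of protection is
\begin{equation}\label{eq:phi}
\phi=Am-\beta in-\cP(1-i)=Bm-\cP-iK .
\end{equation}
The co-states satisfy
\begin{equation}\label{eq:costate}
\dot m=i(uK-c),\qquad \dot n=-s(\cV v+\delta mu),\qquad m(T)=n(T)=0 .
\end{equation}
An optimal control minimizes $\mathcal H$ almost everywhere, and the minimum is a constant $H$. Near $T$ we have $\phi<0$ and $n<\cV s$, so $u=1$ and $v=0$ there. Consequently,
\[
H=\cI\, i(T)\in(0,\cI).\qquad\text{We set}\quad h=(\cP-H)/\gamma .
\]

An interval is a \emph{free arc} $\Fr$ if $u=1$ on it, a \emph{lockdown} $\Lo$ if $u=a$ on it, and a \emph{singular arc} $\Sigma$ if $\phi\equiv0$ on it. The inequality $\phi<0$ forces $u=1$, and $\phi>0$ forces $u=a$. A control has \emph{type} $\Fr\Lo\Fr$ if it is a concatenation of such arcs in this order, some of which may be empty. Other types are defined in the same way.

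\begin{lemma}\label{lem:novacc}
If $\hb\ge\beta$, then every optimal control has $v\equiv0$, and $m>0$ on $(0,T)$.
\end{lemma}

\begin{proof}
Since $\dot m(T)=-\cI i(T)<0$, there is a maximal interval $(t_0,T)$ on which $m>0$ and $n<\cV s$. On it, $v=0$ and $\dot n\ge0$, so $n\le0$. Suppose that $t_0>0$. Then $m(t_0)=0$ and $K(t_0)\le-\cP$.

If $c\ge0$, then \eqref{eq:costate} gives $\dot m<0$ just after $t_0$, which is impossible. The same holds if $\phi(t_0)<0$, because then $u=1$ near $t_0$ and $K(t_0)-c\le-\cI$. In the remaining case $c<0$ and $\phi(t_0)\ge0$, and \eqref{eq:ham} gives $H\ge\cP+ci(t_0)>\cI$, a contradiction.
\end{proof}

\subsection{Reduction to two scalar equations}

When $v\equiv0$, we use the cumulative exposure $\tau(t)=\int_0^t ui\,dt'$ as the time variable, a classical device for epidemic models. A prime denotes $d/d\tau$, and we write $\tau_T=\tau(T)$ and $w=1/u$. The dynamics become linear:
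\begin{equation}\label{eq:linear}
s=s_0e^{-\beta\tau},\qquad r'=\gamma w-\hb r,\qquad i'=B-\hb i-\gamma w .
\end{equation}
In particular, $B$ is a function of $\tau$ that does not depend on the control.

\begin{lemma}\label{lem:psi}
Suppose that $v\equiv0$, and that either the control is optimal or $u\equiv1$. Define
\[
\Psi=e^{-\hb\tau}\Big(\frac{m-h}{i}-\sigma\Big),\qquad G=hB-\cP+\sigma\hb i^2 .
\]
Then $\Psi$ is continuously differentiable in $\tau$, has the same sign as $\phi$, and satisfies
\begin{equation}\label{eq:psi}
\Psi'=e^{-\hb\tau}\frac{G}{i^2},\qquad
\Psi(\tau_T)=-e^{-\hb\tau_T}\Big(\frac{h}{i(T)}+\sigma\Big)<0 .
\end{equation}
\end{lemma}

\begin{proof}
In both cases $\mathcal H\equiv H$, that is, $u\phi+ci=\gamma(m-h)$. Hence $\Psi=e^{-\hb\tau}u\phi/(\gamma i)$. By \eqref{eq:phi} and \eqref{eq:costate},
\begin{equation}\label{eq:m}
\dot m=(uB-\gamma)m+\gamma h-u\cP,
\qquad\text{and so}\qquad
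\Big(e^{-\hb\tau}\frac mi\Big)'=e^{-\hb\tau}\,\frac{\gamma hw-\cP}{i^2}.
\end{equation}
By \eqref{eq:linear}, $(e^{-\hb\tau}/i)'=-e^{-\hb\tau}(B-\gamma w)/i^2$. The terms containing $w$ therefore cancel in $\Psi'$, which gives \eqref{eq:psi}.
\end{proof}

\begin{remark}
The curve $G=0$ plays the role of the turnpike or anti-turnpike in the theory of planar control systems \cite{SL,Sussmann}. That theory describes optimal controls locally. Here the curve depends on the unknown terminal state through $h$, and we need to count its crossings over the whole horizon.
\end{remark}

\section{Optimal protection under compromised immunity}\label{sec:comp}

In this section $\hb\ge\beta$, so optimal controls have $v\equiv0$. In the proofs we choose the unit of time so that $\hb=1$. If $\beta<1$, then $B=1-(1-\beta)s_0e^{-\beta\tau}$ is strictly increasing, and
\begin{equation}\label{eq:growth}
\big(e^\tau(A-\gamma)\big)'=e^\tau\big(B'+\gamma(w-1)\big)>0 .
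\end{equation}
Thus, once $A\ge\gamma$, we have $A>\gamma$ at all later times. When $c\ne0$, we write
\begin{equation}\label{eq:R}
G=\sigma(i^2-R),\qquad R=(\cP-hB)/\sigma .
\end{equation}

\subsection{A single lockdown when $\cI\ge\cP$}

\begin{theorem}\label{thm:single}
Suppose that $\hb\ge\beta$ and $\cI\ge\cP$. Then every optimal control has $v\equiv0$ and is of type $\Fr\Lo\Fr$. If in addition $\beta s_0+\hb r_0\ge\gamma$, then it is of type $\Lo\Fr$.
\end{theorem}

\begin{proof}
If $\beta=1$, then $n\equiv0$, $\phi=(1-i)K$ and $\dot K=i(uK-c)$, with $K(T)<0$. For $c>0$, the function $K$ is strictly decreasing near each of its zeros. For $c=0$, it has no zeros. If $\beta<1$ and $c=0$, then $h>0$, so $G$ is strictly increasing. By \eqref{eq:psi}, we then have $\Psi'<0$ wherever $\Psi\ge0$. In these cases the type is $\Lo\Fr$.

Now let $\beta<1$ and $c>0$. If $\Psi$ has no positive zero, then $u\equiv1$. Otherwise let $\tau_2$ be its last zero, so that $G(\tau_2)\le0$. If $G(\tau_2)=0$, put $\tau_1=\tau_2$. If $G(\tau_2)<0$, let $(\tau_1,\tau_2)$ be the maximal interval ending at $\tau_2$ on which $\Psi>0$. We are done if $\tau_1=0$, so assume that $\tau_1>0$. Then $\Psi(\tau_1)=0$ and $G(\tau_1)\ge0$. Let
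\[
\Gamma=hB'+2\sigma i(A-\gamma).
\]
Then $G'\le\Gamma$ almost everywhere, with equality on free arcs. We claim that
\begin{equation}\label{eq:claim}
\Gamma(\tau_1)<0\qquad\text{and}\qquad A(\tau_1)\le\gamma .
\end{equation}

\emph{Step 1: proof of \eqref{eq:claim} for $h<0$.} Here the second inequality implies the first. Suppose that $A(\tau_1)>\gamma$, and put $j=B-\gamma$. By \eqref{eq:growth}, $j-i=A-\gamma>0$ on $[\tau_1,\tau_T]$. Comparing $H$ with the value of $\mathcal H$ at $u=1$ gives $H\le(\cI-\beta n)i+m(j-i)$. Therefore
\[
Z:=(\cI-\beta n)j-H\ \ge\ (j-i)(\cI-\beta n-m)=(j-i)(c-K),
\]
with equality at $\tau_1$ and at $\tau_T$. At $\tau_1$ we have $m=h+\sigma i$, so \eqref{eq:phi} gives $K=G/i+\sigma A>c$. Hence $Z(\tau_1)<0$. Wherever $Z\le0$ we have $\cI-\beta n\le m$. Since $\beta n'=B'm/i$ and $m\ge0$, at such points
\[
Z'=B'\big(\cI-\beta n-mj/i\big)\le B'm(1-j/i)\le0 .
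\]
Thus $Z$ stays negative. This contradicts $Z(\tau_T)=\cI(j-i)>0$.

\emph{Step 2: proof of \eqref{eq:claim} for $h\ge0$.} Here the first inequality implies the second. Suppose that $\Gamma(\tau_1)\ge0$. We will reflect the final free arc onto the last lockdown, and show that $\Psi$ cannot fall to its terminal value.

Use the variable $z=1-e^{-\tau}$, and let $z_1\le z_2<z_T<1$ correspond to $\tau_1,\tau_2,\tau_T$. Put $i_1=i(z_1)$. Then
\[
\frac{d\Psi}{dz}=\sigma\Big(1-\frac{R}{i^2}\Big).
\]
The function $s=s_0(1-z)^\beta$ is concave and decreasing. So $R$ is concave and non-increasing, and it is positive on $[z_1,z_2]$ because $G(z_2)\le0$. On an arc where $w$ is constant, $r$ is affine in $z$, so $i=1-s-r$ is convex.

For $y\in(z_1,z_2]$, we use $\Psi(y)\ge0$ and bound $i$ by its chord to obtain
\[
y-z_1\ge\int_{z_1}^{y}\frac{R}{i^2}\,dz\ge R(y)\,\frac{y-z_1}{i_1\,i(y)} .
\]
Hence
\begin{equation}\label{eq:chord}
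R(y)\le i_1\,i(y)\qquad(z_1\le y\le z_2),
\end{equation}
where the case $y=z_1$ is the inequality $G(z_1)\ge0$.

Let $f$ solve the last equation of \eqref{eq:linear} on $[z_1,1)$ with $w=1$ and $f(z_1)=i_1$. It is convex in $z$. Put $\epsilon=\max\{0,-f_z(z_1)\}$. The assumption $\Gamma(\tau_1)\ge0$ means that $R_z(z_1)\le2i_1f_z(z_1)$. Since also $R_z\le0$, we get $R_z(z_1)\le-2i_1\epsilon$. By convexity of $f$ and concavity of $R$,
\begin{equation}\label{eq:slopes}
f(z)\ge f(y)-\epsilon(z-y),\qquad R(z)\le R(y)-2i_1\epsilon(z-y)\qquad(z_1\le y\le z).
\end{equation}

By \eqref{eq:linear}, the gap $f-i$ is proportional to $z-z_1$ on $[z_1,z_2]$ and to $1-z$ on $[z_2,z_T]$. It therefore takes the same value at $z\in[z_2,z_T]$ as at
\[
y=y(z):=z_1+(z_2-z_1)\frac{1-z}{1-z_2}.
\]
With $\eta=\epsilon(z-y)/i(y)$, inequalities \eqref{eq:chord} and \eqref{eq:slopes} give
\[
i(z)\ge(1-\eta)\,i(y),\qquad R(z)\le(1-2\eta)R(y).
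\]
It follows that $R(z)/i(z)^2\le R(y)/i(y)^2$. Indeed, if $\eta\ge1/2$ then $R(z)\le0$, and otherwise we use $1-2\eta\le(1-\eta)^2$.

The mean of $R/i^2$ over $[z_1,z_2]$ is $1$, since $\Psi$ vanishes at both ends. If $z_1=z_2$, its value at that point is $1$. In either case,
\[
\int_{z_2}^{z_T}\frac{R}{i^2}\,dz<\int_{z_2}^{1}\frac{R(y(z))}{i(y(z))^2}\,dz=1-z_2 .
\]
Thus $\Psi(z_T)>-\sigma(1-z_T)$. As $h\ge0$, this contradicts \eqref{eq:psi}, and \eqref{eq:claim} is proved.

\emph{Step 3: there is no earlier intervention.} By \eqref{eq:claim}, $G$ is strictly decreasing near $\tau_1$. So $G>0$ and $\Psi<0$ just before $\tau_1$. Let $(\tau_0,\tau_1)$ be the maximal interval ending at $\tau_1$ on which $\Psi<0$. We show that $G$ is strictly decreasing on this free arc. If $h\ge0$, then $G=\sigma(i^2-R)$ is convex in $z$ there, and its left derivative at $z_1$ is negative. If $h<0$, then $A<\gamma$ there by \eqref{eq:growth} and \eqref{eq:claim}, so $\Gamma<0$.

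Hence $G>0$ on the arc and $\Psi(\tau_0)<0$, which forces $\tau_0=0$. The type is therefore $\Fr\Lo\Fr$. Finally, if $A(0)\ge\gamma$, then \eqref{eq:growth} and \eqref{eq:claim} exclude the case $\tau_1>0$.
\end{proof}

\begin{remark}
All three arcs can occur. Let $r_0=0$ and, for the moment, $\beta=0$. Then $\phi(0)=-\cP s_0<0$ for every control. Along $u\equiv1$, the co-state $m$ is positive before $T$ and independent of $\cP$, so $\phi(T/2)>0$ for small $\cP$. Both inequalities persist for small $\beta>0$. Optimal controls then begin with a free arc and differ from $u\equiv1$.
\end{remark}

\subsection{Structure of the optimal input when $\cI<\cP$}

Let $\beta<\hb=1$ and $c<0$. Then $h>0$ and $G=|\sigma|(R-i^2)$. Write $i_\infty=1-\gamma$, which is the endemic prevalence when it is positive. From \eqref{eq:R} and $H=\cI i(T)$, we obtain
\begin{equation}\label{eq:Rinf}
R'=\beta(R_\infty-R)>0,\qquad
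R_\infty=\frac{h-\cP}{|\sigma|}=i_\infty+\frac{\cI}{|c|}\big(i_\infty-i(T)\big).
\end{equation}
Call a time \emph{critical} if $\Psi\ge0$ and $G\ge0$ at that time. Before the first critical time, $\Psi'<0$ wherever $\Psi\ge0$. So an optimal control has type $\Lo\Fr$ up to that time, and on the whole horizon if there is no critical time.

\begin{lemma}\label{lem:critical}
Let $\tau_1$ be a critical time of an optimal control, and put $i_1=i(\tau_1)$. Then $i_1<i_\infty<R_\infty$, and
\begin{equation}\label{eq:integral}
\int_0^1\frac{i_\infty(1-\xi^\beta)+i_1^2\,\xi^\beta}{\big(i_\infty(1-\xi)+i_1\xi\big)^2}\,d\xi<1 .
\end{equation}
\end{lemma}

\begin{proof}
For $\tau\ge\tau_1$, put $\xi=e^{-(\tau-\tau_1)}$. Since $i'\le i_\infty-i$,
\begin{equation}\label{eq:upper}
i\le i_\infty(1-\xi)+i_1\xi .
\end{equation}
As $\Psi(\tau_T)<0$, there is a time after $\tau_1$ at which $G<0$. At that time $i^2>R>R(\tau_1)\ge i_1^2$. By \eqref{eq:upper}, this forces $i_1<i_\infty$, and then $i(T)<i_\infty$. So $R_\infty>i_\infty$, and
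\begin{equation}\label{eq:lower}
R=R_\infty(1-\xi^\beta)+R(\tau_1)\xi^\beta\ge i_\infty(1-\xi^\beta)+i_1^2\,\xi^\beta .
\end{equation}
Since $i$ has increased somewhere, \eqref{eq:growth} gives $A(\tau_T)>\gamma$.

Continue the solutions of \eqref{eq:linear} and \eqref{eq:m} to all $\tau>\tau_T$ with $w=1$ and the same $h$. Then $i$ increases, and \eqref{eq:upper}, \eqref{eq:lower} and the formula for $\Psi'$ remain valid. The function $e^{-\tau}m/i$ vanishes at $\tau_T$, and afterwards has derivative $-e^{-\tau}H/i^2<0$. Its limit is therefore negative, and this limit equals $\Psi(\infty)$. Hence
\[
0>\Psi(\infty)-\Psi(\tau_1)=|\sigma|e^{-\tau_1}\int_0^1\Big(\frac R{i^2}-1\Big)d\xi .
\]
Now \eqref{eq:upper} and \eqref{eq:lower} give \eqref{eq:integral}.
\end{proof}

\begin{theorem}\label{thm:six}
Suppose that $\hb>\beta$ and $\cI<\cP$. Then every optimal control has $v\equiv0$ and is of type $\Lo\Fr\Sigma\Lo\Sigma\Fr$. If $a\le\gamma/\hb$, then it is of type $\Lo\Fr\Sigma\Fr$. On a singular arc,
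\begin{equation}\label{eq:feedback}
\frac\gamma u=\beta s+\hb r-\frac{\beta(\hb-\beta)s}{2i\,\big(\hb-(\hb-\beta)s\big)}
\Big(i^2+\frac{\gamma\cP}{\hb(\cP-\cI)}\Big).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that there is a first critical time $\tau_1$. On $[\tau_1,\tau_T]$ we have $R>0$, and we define
\[
\rho=\sqrt R,\qquad W=B-\rho-\rho',\qquad Y=e^\tau(\rho-i).
\]
Then $Y$ has the sign of $\Psi'$, $Y(\tau_1)\ge0$, and
\begin{equation}\label{eq:Y}
Y'=e^\tau(\gamma w-W).
\end{equation}

\emph{Step 1: for each $\lambda\ge\gamma$, the set $\{W>\lambda\}$ is an interval, possibly empty.} With $\kappa=|\sigma|/h$, we have $B=1-\kappa(R_\infty-\rho^2)$. By \eqref{eq:Rinf},
\[
\rho(W-\lambda)=\kappa\rho^3-\big(1-\tfrac\beta2\big)\rho^2+(1-\kappa R_\infty-\lambda)\rho-\tfrac\beta2R_\infty .
\]
This cubic is negative at $\rho=0$. At $\rho=\sqrt{R_\infty}$ it equals $\rho(1-\rho-\lambda)$, which is negative because $\sqrt{R_\infty}>i_\infty=1-\gamma$ by Lemma \ref{lem:critical}. Its leading coefficient is positive, so it has a root above $\sqrt{R_\infty}$. It thus has at most two roots in $(0,\sqrt{R_\infty})$, counted with multiplicity. Since $\rho$ increases with $\tau$, the assertion follows.

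\emph{Step 2: once $\Psi$ is negative after $\tau_1$, it stays negative.} Suppose that a component of $\{\Psi<0\}$ in $[\tau_1,\tau_T]$ ends at a zero of $\Psi$. In this component $w=1$, and $Y$ passes from a negative value to a positive one. By \eqref{eq:Y}, $W<\gamma$ somewhere during this passage. Before the passage $Y$ has decreased, since $Y(\tau_1)\ge0$. After it $Y$ must decrease again, since $\Psi(\tau_T)<0$. So $W>\gamma$ both at an earlier and at a later time, contradicting Step 1.

\emph{Step 3: the set $\{\Psi>0\}$ has at most one component in $[\tau_1,\tau_T]$.} At the left end of any such component $Y\ge0$. Inside it $Y$ takes a negative value, since $\Psi$ returns to zero. So the component contains a time at which $Y<0$ and $Y'<0$, and at that time $W>\gamma/a$. Suppose there were two components. By Step 1, $W>\gamma/a$ between the two times so obtained, and by \eqref{eq:Y}, $Y$ decreases there whatever the control. Then $Y<0$ at the left end of the later component, a contradiction. If $a\le\gamma$, then $W<1\le\gamma/a$, and there is no such component at all.

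Steps 2 and 3 show that the type after $\tau_1$ is $\Sigma\Lo\Sigma\Fr$, and that it is $\Sigma\Fr$ if $a\le\gamma$. On a singular arc $Y\equiv0$, so $i=\rho$ and $\gamma w=W=A-\rho'$. Moreover, $\rho'=hB'/(2|\sigma|i)$, and $G=0$ gives $hB=\cP+|\sigma|i^2$. Eliminating $h$ and restoring the unit of time yields \eqref{eq:feedback}.
\end{proof}

\subsection{The threshold for singular protection}

It remains to decide whether the singular arcs allowed by Theorem \ref{thm:six} occur. We first give a sufficient condition in terms of the data.

\begin{prop}\label{prop:criterion}
Let $\beta<\hb=1$, $\cI<\cP$ and $a\le\gamma<\beta s_0+r_0$. Put
\[
X=(1-\beta)s_0\,\frac{\cP-\cI i_\infty}{\cP-\cI},\qquad
f(\xi)=i_\infty+(\gamma-r_0)\xi-s_0\xi^\beta,
\]
and suppose that
\begin{equation}\label{eq:criterion}
i_0^2<i_\infty-X,\qquad \int_0^1\frac{i_\infty-X\xi^\beta}{f(\xi)^2}\,d\xi<1 .
\end{equation}
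Then, for all sufficiently large $T$, every optimal control is of type $\Fr\Sigma\Fr$ with three arcs of positive length, and $a<u<1$ in the interior of the singular arc.
\end{prop}

\begin{proof}
By \eqref{eq:growth}, $A>\gamma$ at all times, so $i<B-\gamma<i_\infty$. Hence $h>h_\infty:=(\cP-\cI i_\infty)/\gamma$, and
\[
R>\frac{h_\infty B-\cP}{|\sigma|}=i_\infty-Xe^{-\beta\tau}.
\]
In particular, $G(0)>0$. If $\Psi(0)\ge0$, then $0$ is a critical time and $\Psi>0$ just after it. Step 3 of the preceding proof excludes this. So $\Psi(0)<0$, and the type is $\Fr\Sigma\Fr$ with both free arcs of positive length.

If the singular arc has length zero, then $u\equiv1$. For this control, $i=f(e^{-\tau})$ increases to $i_\infty$. As $T\to\infty$, we have $\tau_T\to\infty$, $h\to h_\infty$ and $\Psi(\tau_T)\to0$. By \eqref{eq:psi} and \eqref{eq:criterion},
\[
\Psi(0)\longrightarrow|\sigma|\Big(1-\int_0^1\frac{i_\infty-X\xi^\beta}{f(\xi)^2}\,d\xi\Big)>0 .
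\]
So $u\equiv1$ is not optimal for large $T$. On the singular arc, $u=\gamma/W>\gamma\ge a$. Also $W\ge\gamma$ there, and the root count in Step 1 of the preceding proof gives $W>\gamma$ in the interior.
\end{proof}

For $0<\theta<1$, define
\begin{equation}\label{eq:Rstar}
J_\theta(k)=\int_0^1\frac{1-\xi^\theta}{(1-\xi+k\xi)^2}\,d\xi,\qquad
\Theta=\sup_{0<k<1}\Big(k^2+\frac{1-k}{J_\theta(k)}\Big),\qquad
\Rs(\theta)=\frac{\Theta}{\Theta-1}.
\end{equation}

\begin{theorem}\label{thm:threshold}
Let $\hb>\beta$ and $\theta=\beta/\hb$. Then
\begin{equation}\label{eq:bounds}
\frac1{(1-\theta)^2}\le\Rs(\theta)\le\Big(\frac{1+\theta}{1-\theta}\Big)^2,
\end{equation}
and the following hold.
\begin{enumerate}[(i)]
\item If $\hb/\gamma\le\Rs(\theta)$, then for all costs, input bounds, horizons and initial states, every optimal control is bang-bang with at most one lockdown.
\item If $\hb/\gamma>\Rs(\theta)$ and $a\le\gamma/\hb$, then there is a nonempty open set of data $(\cP,\cI,s_0,i_0)$ with the following property. For all $\cV$ and $\bar v$, and all sufficiently large $T$, every optimal control has a singular arc of positive length on which $a<u<1$. This set contains points with $\cP/\cI$ arbitrarily close to $1$.
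\end{enumerate}
\end{theorem}

\begin{proof}
Again let $\hb=1$, so that $\theta=\beta$. For any numbers $i_\infty,k\in(0,1)$ and $i_1=ki_\infty$, the integral in \eqref{eq:integral} equals $k+(1/i_\infty-k^2)J_\beta(k)$. Therefore
\begin{equation}\label{eq:equiv}
\text{\eqref{eq:integral} holds for some } i_1\in(0,i_\infty)
\quad\Longleftrightarrow\quad i_\infty\Theta>1 .
\end{equation}

We first prove \eqref{eq:bounds}. The function $1-\xi^\beta$ decreases and $(1-\xi+k\xi)^{-2}$ increases, so Chebyshev's integral inequality gives $J_\beta(k)\le\beta/((1+\beta)k)$. Taking $k=(1+\beta)/2$ yields $\Theta\ge(1+\beta)^2/(4\beta)>1$.

For the other bound, apply \eqref{eq:equiv} to the number $i_\infty=\beta(2-\beta)$. Let $\varrho$ be the square root of the numerator in \eqref{eq:integral}, as a function of $\tau=-\log\xi$. Then $\varrho(0)=i_1$ and
\[
\varrho'+\varrho=\frac{\beta i_\infty}{2\varrho}+\Big(1-\frac\beta2\Big)\varrho
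\ge\sqrt{\beta(2-\beta)i_\infty}=i_\infty .
\]
So $\varrho\ge i_\infty(1-\xi)+i_1\xi$, and \eqref{eq:integral} fails for every $i_1$. Hence $\Theta\le1/(\beta(2-\beta))$. The two bounds on $\Theta$ are equivalent to \eqref{eq:bounds}.

Now return to $i_\infty=1-\gamma$, for which $i_\infty\Theta>1$ is equivalent to $1/\gamma>\Rs(\beta)$. In case (i), if $\cI\ge\cP$, then Theorem \ref{thm:single} applies. If $\cI<\cP$, then Lemma \ref{lem:critical} and \eqref{eq:equiv} exclude critical times, so the type is $\Lo\Fr$.

In case (ii), choose $i_0\in(0,i_\infty)$ such that \eqref{eq:integral} holds with $i_1=i_0$. Fix $X>0$ slightly below $i_\infty-i_0^2$, so that
\[
\int_0^1\frac{i_\infty-X\xi^\beta}{\big(i_\infty(1-\xi)+i_0\xi\big)^2}\,d\xi<1 .
\]
For small $s_0>0$, there is a ratio $\cP/\cI>1$ that produces this value of $X$ in Proposition \ref{prop:criterion}. As $s_0\to0$, this ratio tends to $1$, the function $f$ tends uniformly to $i_\infty(1-\xi)+i_0\xi$, and $\beta s_0+r_0\to1-i_0>\gamma$. So the hypotheses of the proposition hold for small $s_0$. They are open conditions on $(\cP,\cI,s_0,i_0)$.
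\end{proof}

\subsection{Practical implications}

Under compromised immunity, the optimal policy can be found by optimizing over at most five junction times, since the feedback \eqref{eq:feedback} involves neither the co-states nor the horizon. If $\cI\ge\cP$ and the unprotected epidemic is initially growing, then only the date on which protection ends has to be chosen. Above the threshold, on the other hand, a search restricted to on-off policies can miss every optimal control.

\section{Optimal protection under partial immunity}\label{sec:partial}

We now show that the hypothesis $\hb\ge\beta$ cannot be dropped from Theorem \ref{thm:single}.

\subsection{Two lockdowns}

\begin{prop}\label{prop:two}
Let $1<\beta/\hb<3/2$. There are data with $\cI>\cP$ for which every optimal control has $v\equiv0$ and contains two lockdowns with a free arc between them, all of positive length.
\end{prop}

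\begin{proof}
Let $\hb=1$. It suffices to find data for which $\phi$, computed along $u\equiv1$ and $v\equiv0$, takes the signs $+,-,+$ in this order. To see this, consider an optimal control and the maximal terminal interval on which $n<\cV s$. There $v=0$, and $(m,n/s)$ solves a linear system whose coefficients are bounded independently of $\cV$ and $a$. So this interval is all of $[0,T]$ when $\cV$ is large. As $a\to1$, the switching functions of optimal controls then converge uniformly to that of $u\equiv1$, and inherit its three signs.

The function $\xi^{1+\beta}-\xi^2$ vanishes at $0$, is strictly concave up to an inflection point $\xi_*\in(0,1)$, and is strictly convex afterwards. Its tangent at $\xi_*$ has positive intercept and slope $2\xi_*(1/\beta-1)\in(-1,0)$. By rotating this tangent slightly, we find $C_0>0$ and $C_1\in(0,1)$ such that
\[
q(\xi)=\xi^{1+\beta}-\xi^2+C_1\xi-C_0
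\]
takes the signs $-,+,-,+$ as $\xi$ increases in $(0,1)$.

Put $c_0=1+2/\delta$, $\omega=C_0/c_0$ and $\nu=(1+C_0-C_1)/(c_0\omega^\beta)$. For small $\gamma$, take $s_0=\nu\gamma^{2-\beta}$ and $r_0=0$. With $\xi=e^{-\tau}$, the uncontrolled trajectory is $s=s_0\xi^\beta$, $r=\gamma(1-\xi)$. Choose $T$ so that $\xi(T)=\omega\gamma$. Then
\[
\epsilon:=1-i(T)=\gamma+\gamma^2(1-C_1)/c_0 .
\]
Take $\cI=\cP+\gamma$, so that $\sigma=1$ and $h=\cP\epsilon/\gamma-1+\epsilon$. Finally, choose $\cP$ so that $(h\delta-2)s_0=-(1+\beta)\gamma$.

Let $\gamma\to0$. Since $1<\beta<3/2$, we have $\gamma/s_0\to0$ and $s_0^2/\gamma\to0$. So $h\to2/\delta$, $\cP\to c_0$, and $i\to1$ uniformly. Moreover,
\[
G=\cP(\epsilon/\gamma-1)+\epsilon+(h\delta-2)s-2r+(s+r)^2,
\]
so that, uniformly in $\xi$,
\[
G/\gamma\longrightarrow-C_1+2\xi-(1+\beta)\xi^\beta=-\frac{dq}{d\xi}.
\]
By \eqref{eq:psi}, $\Psi(\tau_T)/\gamma\to-\omega c_0=q(0)$, and hence $\Psi/\gamma\to q(\xi)$. As $\xi$ decreases with time, $\phi$ takes the signs $+,-,+,-$ for small $\gamma$.
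\end{proof}

The prevalence in this example is close to $1$. Its purpose is to show that the single-lockdown property fails arbitrarily close to the boundary $\hb=\beta$.

\subsection{Singular protection during vaccination}

Put $D=\gamma K-cA$ and $Q=\delta m-\beta\cV i$. Equations \eqref{eq:siri} and \eqref{eq:costate} give
\[
\dot A=\hb\gamma i-\delta vs-ui(\beta\delta s+\hb A),\qquad \dot\phi=iD-vsQ .
\]
On an interval where $v$ is constant, a second differentiation gives
\begin{equation}\label{eq:second}
\ddot\phi+\gamma\dot\phi=N+uM,
\end{equation}
where
\begin{align*}
N&=(v-\gamma)vsQ+2vsi(c\delta-\gamma\beta\cV)-2\gamma\hb ci^2,\\
M&=iAD+i\big[\gamma\hb iK-\gamma\beta\delta sm+ci(\beta\delta s+\hb A)\big]
+vsi\big[\beta Q-\delta K+\beta\cV A\big].
\end{align*}

\begin{theorem}\label{thm:vacc}
Fix $\beta,\gamma,\cI$ and an initial state with $\beta s_0>\gamma$. For every sufficiently small $\cP>0$, there are $T,\varepsilon>0$ with the following property. If $0<\bar v<\varepsilon$ and $0<\hb,a,\cV<\varepsilon\bar v$, then every optimal control has a singular protection arc of positive length, on which $v=\bar v$ and $u=-N/M\in(a,1)$.
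\end{theorem}

\begin{proof}
\emph{Step 1: the limit problem.} Consider the SIR problem with $\hb=a=\bar v=0$. Its value $V(T)$ is non-decreasing in $T$ and at most $\cI/\gamma$. We can therefore choose $T$ such that $dV/dT$ exists and is at most $\cP^2$. Truncating an optimal control shows that $V(T-\epsilon)\le V(T)-\epsilon H+o(\epsilon)$. Hence $H\le\cP^2$ for every optimal control.

Fix such a control. In this step, $o(1)$ refers to $\cP\to0$ and is uniform over optimal controls. Put $s_*=\cP/(\beta h)$. Then $s_*\ge\gamma/\beta$ and $s_*=\gamma/\beta+o(1)$, so $s_*<s_0$. From $\dot\phi=iD$, \eqref{eq:ham} and \eqref{eq:phi},
\[
\frac d{dt}\Big(\frac\phi i\Big)=\frac{\gamma h\beta(s-s_*)}{i}.
\]
If $\phi\ge0$ at a time when $s>s_*$, then $\phi>0$ and $u=0$ from then on, with $s$ constant. This contradicts $\phi(T)<0$. So, while $s>s_*$, we have $\phi<0$ and $i$ increases. This phase ends before $T$, because $i(T)=H/\cI<i_0$.

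Thus $\{s=s_*\}=[t_1,t_2]\subset(0,T)$. We have $i(t_1)\ge i_0$, $u=0$ on this interval, and $\phi<0$ outside it. Therefore
\[
V(T)=\frac{\cI}{\gamma}\big(s_0+i_0-s(T)-i(T)\big)+\cP\int_{t_1}^{t_2}(1-i)\,dt .
\]
Compare this with the control that is free until $\beta s=\gamma$, has $u=0$ for a time $\cP^{-1/2}$, and is free afterwards. Since $s+i-(\gamma/\beta)\log s$ is conserved on free arcs, its cost on $[0,\infty)$ is $(\cI/\gamma)(s_0+i_0-\gamma/\beta)+o(1)$. Now $s(T)\le s_*$, $i(T)=o(1)$, and $1-i\ge\gamma/\beta$ on $[t_1,t_2]$. The comparison thus gives
\[
\cP(t_2-t_1)=o(1),\qquad s(T)=\gamma/\beta+o(1).
\]
The conservation law on $[t_2,T]$ then gives $i(t_2)=o(1)$. So, for small $\cP$, we have $c>0$ and
\begin{equation}\label{eq:positive}
\int_{t_1}^{t_2}(ci-\gamma h)\,dt\ge\frac c\gamma\big(i(t_1)-i(t_2)\big)-\cP(t_2-t_1)>0 .
\end{equation}
In particular, $t_1<t_2$. On $[t_1,t_2]$ we have $\phi\le0$ and $u=0$, so $\phi=0$, $D=0$ and $\gamma m=\gamma h+ci$. On the final arc $\dot m=(B-\gamma)m-H$, so $m>0$ on $[t_2,T)$. Hence $n>0$ on $[t_1,t_2]$.

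\emph{Step 2: perturbation.} Fix such $\cP$ and $T$. If no suitable $\varepsilon$ exists, then there is a sequence of problems with $\bar v\to0$ and $\hb,a,\cV=o(\bar v)$, each with an optimal control that lacks the stated arc. Along a subsequence, $u$ converges weakly-$*$. The state and co-state equations are affine in the controls, so the states and co-states converge uniformly, and the costs converge. The limit is optimal for the problem of Step 1, since any competitor $\tilde u$ for that problem is approximated by $\max\{\tilde u,a\}$.

Let $[t_1,t_2]$ be the interval of Step 1 for this limit. On a small fixed neighborhood $I$ of it, we eventually have $n>\cV s$, so $v=\bar v$ and \eqref{eq:second} holds. The functions $M$ and $N/\bar v$ converge uniformly on $I$. On $[t_1,t_2]$, their limits are
\[
-\gamma h\beta^2s_*i<0\qquad\text{and}\qquad g=\beta s_*(ci-\gamma h),
\]
respectively. After shrinking $I$, we eventually have $N+M<0$ on $I$. By \eqref{eq:second}, $\phi$ then has no negative local minimum in $I$. Outside $I$, it is eventually negative. So $\{\phi\ge0\}$ is an interval $[\hat t_1,\hat t_2]$. Its endpoints converge to $t_1$ and $t_2$, because $\phi$ converges uniformly and $u$ tends weakly to $0$ on $[t_1,t_2]$.

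The function $g$ decreases on $[t_1,t_2]$, and its integral is positive by \eqref{eq:positive}. So its means over the intervals $[t_1,t]$, $t\le t_2$, have a positive lower bound. By continuity and uniform convergence, there is $\eta\in(0,t_2-t_1)$ such that eventually
\[
\int_{t'}^{t''}(N+aM)\,dt\ge\eta\bar v\,(t''-t')
\qquad\text{whenever } \hat t_1\le t'\le t_1+\eta,\quad t'<t''\le\hat t_2 .
\]
Suppose that a component $(t',t'')$ of $\{\phi>0\}$ had $t'\le t_1+\eta$. Integrating \eqref{eq:second} over it would give $\dot\phi(t'')>\dot\phi(t')$, whereas $\dot\phi(t')\ge0\ge\dot\phi(t'')$. Hence $\phi\equiv0$ on $[\hat t_1,t_1+\eta]$. On this interval $N+uM=0$ and $N+M<0<N+aM$, so $u=-N/M\in(a,1)$. This contradicts the choice of the sequence.
\end{proof}

\begin{remark}
On this arc, $\phi=\dot\phi=0$ gives
\[
(\gamma B-\bar v\delta s)\,m=\gamma\cP+ciA-\bar v\beta\cV si,\qquad iK=Bm-\cP .
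\]
So $u=-N/M$ is again a state feedback. Vaccination is essential for the arc. If $v=0$ and $c>0$, then $N<0$, and a singular arc with $a<u<1$ would need $M>0$. This violates the Legendre--Clebsch condition $M\le0$ (see \cite{SL}).
\end{remark}

\section{A numerical example}\label{sec:num}

Take
\[
\hb=1,\quad\beta=0.1,\quad\gamma=0.5,\quad \cP=55,\quad\cI=52,\quad\cV=1,\quad a=0.2,\quad\bar v=0.9,
\]
and $(s_0,i_0,r_0)=(0.05,0.25,0.7)$. Then $a\le\gamma<\beta s_0+r_0=0.705$ and $X=0.435$, so
\[
i_0^2=0.0625<0.065=i_\infty-X .
\]
Since $f(\xi)\ge0.45-0.2\,\xi$, Chebyshev's inequality gives
\[
\int_0^1\frac{0.5-0.435\,\xi^{0.1}}{f(\xi)^2}\,d\xi\le\frac{0.5-0.435/1.1}{0.45\cdot0.25}<0.93 .
\]
By Proposition \ref{prop:criterion}, for all sufficiently long horizons, every optimal policy waits, applies the intermediate protection \eqref{eq:feedback}, and then stops. It never uses a full lockdown.

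These data satisfy Assumptions 4.1 and 4.2 of \cite{MHGH}. The example is consistent with the theorems of that paper, which concern vaccination and simultaneous singularity. It shows that their bang-bang conclusion does not extend to protection under the same assumptions.

The first two simulations in \cite{MHGH} use $(\beta,\hb,\gamma)=(1,2.5,0.38)$ and $(1,2,0.1)$. By \eqref{eq:bounds}, both triples lie above the threshold, since $2.5/0.38>49/9$ and $20>9$. So both admit optimal singular arcs for other choices of the remaining data. For the costs and initial state actually used in the second simulation, Theorem \ref{thm:single} shows that the type is $\Lo\Fr$ for every horizon.

\section{Conclusions and future work}\label{sec:concl}

Under compromised immunity, we described the structure of all optimal controls for the SIRI problem with linear costs. At most one lockdown is used, with no singular arc, if $\cI\ge\cP$ or if $\hb/\gamma\le\Rs(\beta/\hb)$. Above this threshold, singular protection is optimal for an open set of costs and initial states, provided that the horizon is long and $a\le\gamma/\hb$. The number of arcs never exceeds six, although we have not shown that six is attained.

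Under partial immunity, we proved that repeated lockdowns and singular protection both occur. We do not know whether the number of protection arcs has a parameter-independent bound in that regime, or for which ratios $\hb/\beta<1$ singular protection is possible.

\end{document}
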